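# Data-driven output synchronization in linear time from relative measurements, without communication or a model of the leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output synchronization of heterogeneous discrete-time linear followers that do not know their own dynamics, the leader, the graph or the size of the network. Each follower measures one weighted sum of relative outputs and sends no messages. We assume exact measurements, a common clock, controllable and observable followers, and a graph rooted at the leader. The eigenvalues of the leader are nonzero, and each is semisimple or non-resonant. We construct a single randomized protocol that, whenever the regulator equations are solvable, almost surely achieves exact synchronization within $60\nu$ steps. Here $\nu$ is the total order of the followers, each augmented with a filter that can hold an internal model of the leader. For bounded leaders and inputs the solvability condition is also necessary. Lower bounds show that the worst-case order $\nu$ is optimal. If a bound on $\nu$ and the minimal polynomial of the leader are known, noisy data with sufficiently strong excitation still give asymptotically exact synchronization.

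## I. Introduction

Output synchronization of heterogeneous linear agents is governed by the regulator equations [1]. Jiao, van Waarde, Trentelman, Camlibel and Hirche [2] showed that the follower models in these equations can be replaced by data. In their setting the leader is known, each follower records its own state and disturbance, and controller states are exchanged over the network. They name unknown disturbances and input-output data as open directions.

Later work treats noisy data [3], [4], unknown topologies [5] and output feedback [6]. In these designs the leader, or its minimal polynomial, is still known, and each follower measures its own state or output. Decentralized design from local data is studied in [7], which uses state measurements and gives sufficient conditions for stability.

The problem is harder when only relative outputs are measured, even with known models. The design in [8] uses communication between controllers, and the design in [9] avoids it for minimum-phase agents. For identical agents with a common static gain, the graph limits how unstable the agents may be [10]. Without models there is a further difficulty. The only signal that a follower sees mixes its own response with those of unknown neighbors, which are experimenting at the same time.

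The present paper shows that this signal suffices. We assume exact measurements, a common clock, Assumptions 1–3 below and solvable regulator equations. With the network size $\nu$ defined in (4), we prove the following.

1. Given a bound $T\ge\nu$, each follower computes a linear periodic controller from $10T$ of its own samples. Almost surely, these controllers synchronize the network exactly in $2T$ steps (Theorem 7). The followers may be unstable, non-square and non-minimum phase, and the leader may be unstable.
2. Without any bound, one protocol almost surely synchronizes each such network within $60\nu$ steps (Theorem 8). For bounded leaders, a variant with bounded signals succeeds whenever a central designer with full knowledge can succeed with bounded inputs (Corollary 9).
3. The worst-case order $\nu$ cannot be improved, even by a central controller that collects all measurements on a complete graph with unknown weights (Theorem 10).

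Two earlier ideas are used. Computing a minimal polynomial from the signal of one node underlies finite-time consensus for known integrator dynamics [11]–[13]. Decentralized fixed modes, and their detection by random gains, go back to the work of Wang and Davison [14]. Periodic decentralized control with known models appears in [15].

Two further facts make the design possible here. First, the modes that a follower sees under two independent random gains form an internal model that is sufficient for that follower, even if some modes of the leader are missing from it. Second, in a randomly closed loop, stable or not, the error state of a follower is determined by its own inputs. The follower can then cancel this error without identifying any system matrix.

Section II fixes notation, Section III states the problem and Section IV collects preliminary results. Section V contains the main results. Section VI gives an example and Section VII concludes.

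## II. Notation and graph theory

### A. Notation

The characteristic and minimal polynomials of a matrix $A$ are $\chi_A$ and $\mu_A$. The shift is $(\sigma f)(k)=f(k+1)$. A polynomial $\pi$ *annihilates* a sequence $f$ if $\pi(\sigma)f=0$. The monic annihilator of least degree is the *minimal polynomial* of $f$. It divides every annihilator.

A *random* vector or matrix has independent standard normal entries, drawn independently of everything before. Dropping the agent index means stacking vectors and forming block diagonal matrices, unless stated otherwise.

### B. Graph theory

The followers are the nodes $1,\dots,N$ of a directed graph with weights $a_{ij}\ge0$ and $a_{ii}=0$. There is an edge from $j$ to $i$ if $a_{ij}>0$, and an edge from the leader to $i$ if $g_i>0$; otherwise $g_i=0$. With $L$ the Laplacian, put
$$H=L+\operatorname{diag}(g_1,\dots,g_N),\qquad \mathbf H=H\otimes I_p .$$

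If every follower is reachable from the leader, then $H$ is a nonsingular M-matrix. Its principal submatrices are then nonsingular, and there is a positive diagonal matrix $\Delta$ with $\Delta H+H^\top\Delta\succ0$ [16, Ch. 6].

## III. Problem formulation

The leader is
$$x_r(k+1)=Sx_r(k),\qquad y_r(k)=Rx_r(k), \tag{1}$$
with $x_r\in\mathbb R^r$ and $y_r\in\mathbb R^p$. Follower $i$ is
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+E_ix_r(k),\qquad y_i(k)=C_ix_i(k)+D_iu_i(k), \tag{2}$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^p$ and $n_i,m_i\ge1$. The pair $(R,S)$ need not be observable, so (1) may also generate unmeasured disturbances $E_ix_r$ with frequencies of their own.

Follower $i$ measures only
$$\zeta_i=\sum_{j=1}^N a_{ij}(y_i-y_j)+g_i(y_i-y_r). \tag{3}$$
With $e_i=y_i-y_r$, this reads $\zeta=\mathbf He$. We measure the size of the network by
$$\nu=\sum_{i=1}^N\big(n_i+(r+1)m_i\big), \tag{4}$$
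and write
$$P_i(\lambda)=\begin{bmatrix}A_i-\lambda I&B_i\\ C_i&D_i\end{bmatrix}.$$

The following assumptions hold throughout.

**Assumption 1.** The matrix $S$ is nonsingular. If an eigenvalue $\lambda$ of $S$ is not semisimple, then it is non-resonant: $P_i(\lambda)$ has full row rank for all $i$.

**Assumption 2.** Every follower is reachable from the leader.

**Assumption 3.** Each $(A_i,B_i)$ is controllable and each $(C_i,A_i)$ is observable.

Assumptions 1 and 2 are weaker than those of [2], where $S$ has simple eigenvalues on the unit circle. Assumption 3 is stronger than stabilizability and detectability, because we ask for convergence in finite time.

**Definition 1.** A protocol is *local* if each $u_i(k)$ is a measurable function of $k$, of $\zeta_i(0),\dots,\zeta_i(k-1)$ and of private random numbers. It is *universal* if this function depends on the network only through the dimensions $m_i$ and $p$.

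**Definition 2.** The network is *synchronized by time $k_0$* if $y_i(k)=y_r(k)$ for all $i$ and all $k\ge k_0$.

**Problem 1.** Find conditions under which a universal local protocol synchronizes the network, construct such a protocol, and determine how much time is needed.

## IV. Preliminary results

### A. The regulator equations

The regulator equations of follower $i$ are
$$A_i\Pi_i+B_i\Gamma_i+E_i=\Pi_iS,\qquad C_i\Pi_i+D_i\Gamma_i=R. \tag{5}$$
They may have many solutions, and we single out one. Let $\mathcal E_\lambda$ be the generalized eigenspace of $S$ at $\lambda$, and let
$$\mathcal Z_i(\lambda)=\{u\in\mathbb C^{m_i}\mid P_i(\lambda)\operatorname{col}(x,u)=0\text{ for some }x\}.$$

**Lemma 1.** If (5) is solvable, then it has a real solution with $\Gamma_i\mathcal E_\lambda\perp\mathcal Z_i(\lambda)$ for every eigenvalue $\lambda$ of $S$.

*Proof.* The restriction of $P_i(\lambda)$ to $\mathbb C^{n_i}\times\mathcal Z_i(\lambda)^\perp$ has the same image as $P_i(\lambda)$, and it is injective by observability. Along a Jordan chain $Ss_l=\lambda s_l+s_{l-1}$, with $s_0=0$, equations (5) read
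$$P_i(\lambda)\operatorname{col}(\Pi_is_l,\Gamma_is_l)=\operatorname{col}(\Pi_is_{l-1}-E_is_l,\;Rs_l).$$
The right-hand side lies in the image of $P_i(\lambda)$. For semisimple $\lambda$ this follows from solvability of (5), and otherwise from Assumption 1. Hence exactly one complex solution has the stated property. Its conjugate has the property too, so it is real. ∎

### B. Minimal polynomials from data

The next lemma is standard; compare [11], [12].

**Lemma 2.** Let $f(k)=CA^kx$, where $A$ has size at most $T$. The minimal polynomial of $f$ divides $\chi_A$. It is the monic polynomial $\pi$ of least degree with
$$(\pi(\sigma)f)(k)=0,\qquad k=0,\dots,T-1, \tag{6}$$
and is therefore determined by $f(0),\dots,f(2T-1)$. If $x$ has a probability density, then $C\pi(A)=0$ almost surely.

*Proof.* By the Cayley–Hamilton theorem, $\chi_A$ annihilates both $f$ and $\pi(\sigma)f$. Hence (6) implies $\pi(\sigma)f=0$. For the last claim, $\chi_A$ has finitely many monic divisors $\pi$. For each one with $C\pi(A)\ne0$, the event $C\pi(A)x=0$ has probability zero. ∎

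### C. Moving eigenvalues by local gains

**Lemma 3.** Let $\lambda\in\mathbb C$ and $M_i\in\mathbb C^{m_i\times m_i}$, and let $(A_i,B_i,C_i,D_i)$ be any systems with $(A_i,B_i)$ controllable. Suppose that, for each $i$, the equations $P_i(\lambda)\operatorname{col}(x,u)=0$ and $M_iu=0$ imply $x=0$ and $u=0$. Then
$$\begin{bmatrix}A-\lambda I&B\\ K\mathbf HC&K\mathbf HD-M\end{bmatrix} \tag{7}$$
is nonsingular for almost all real $K=\operatorname{diag}(K_1,\dots,K_N)$.

*Proof.* The determinant is a polynomial in $K$, so it suffices to find one complex $K$.

By controllability, $\ker[A_i-\lambda I\;\;B_i]$ has dimension $m_i$. In a basis of this kernel, let $F_i$ and $Y_i$ represent the maps $(x,u)\mapsto M_iu$ and $(x,u)\mapsto C_ix+D_iu$. By hypothesis, $\ker F_i\cap\ker Y_i=\{0\}$.

Write $F_i=\Omega_iQ_i$ with $\Omega_i$ unitary and $Q_i\succeq0$, and take $K_i=-\Delta_{ii}\Omega_iY_i^*$. A vector in the kernel of (7) has coordinates $b$ with
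$$\big(Q+Y^*(\Delta H\otimes I_p)Y\big)b=0 .$$
Multiplying by $b^*$ and taking real parts gives $Qb=0$ and $Yb=0$. Hence $b=0$. ∎

## V. Data-driven output synchronization from relative measurements

### A. Design from a finite experiment

We first suppose that the followers know a common integer $T\ge\nu$. They carry out the following experiment simultaneously, starting from an arbitrary state. It lasts $10T$ steps, and all minimal polynomials are computed from (6).

**Step 1.** Draw random gains $K_i'$ and $K_i''$. Apply $u_i(k+1)=K_i'\zeta_i(k)$ for $2T$ steps, and then $u_i(k+1)=K_i''\zeta_i(k)$ for $2T$ steps. Let $\phi_i$ be the greatest common divisor of the minimal polynomials of the two records of $\zeta_i$, with all factors $z$ removed.

From now on, generate $u_i$ from a new input $v_i$ by the filter
$$\psi_i(\sigma)u_i=v_i,\qquad \psi_i(z)=z\phi_i(z), \tag{8}$$
started at rest. The filter is strictly causal, so $v_i(k)$ may depend on $\zeta_i(k)$.

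**Step 2.** Apply random $v_i$ for $T$ steps, and then $v_i=0$ for $2T$ steps. Let $\alpha_i$ be the minimal polynomial of $\zeta_i$ on these last $2T$ steps.

**Step 3.** Draw a random gain $K_i$. Apply random $v_i$ for $T$ steps, and then $v_i=K_i\zeta_i$ for $2T$ steps. Let $\beta_i(z)=\sum_k\beta_{ik}z^k$ be the minimal polynomial of $\zeta_i$ on these last $2T$ steps. Compute a polynomial $\gamma_i$ with $\gamma_i\beta_i\equiv1 \pmod{\alpha_i}$.

The resulting protocol is linear and has period $2T$. Count time from the start of a period. In the first half, follower $i$ applies
$$v_i(k)=K_i\zeta_i(k),\qquad k=0,\dots,T-1, \tag{9}$$
and forms the vector polynomials
$$V_{ik}(z)=\sum_{l<k}v_i(l)z^{k-1-l},\qquad c_i=\sum_k\beta_{ik}V_{ik}.$$
In the second half, it applies the coefficients of a remainder modulo $\alpha_i$:
$$\sum_{l=0}^{T-1}v_i(T+l)z^{T-1-l}=W_i:=\big(z^{2T}\gamma_ic_i-z^TV_{iT}\big)\bmod\alpha_i . \tag{10}$$

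We now analyze the three steps. Let $\mathcal V$ be the smallest $S$-invariant subspace containing the state of the leader at the start of the experiment. The first lemma shows that Step 1 finds every mode that follower $i$ needs in its input.

**Lemma 4.** Let (5) be solvable for all $i$, and take the solutions of Lemma 1. Almost surely, each $\phi_i$ divides $\mu_S$ and $\Gamma_i\phi_i(S)=0$ on $\mathcal V$.

*Proof.* Restricting (1) to $\mathcal V$ preserves the hypotheses, so we may assume $\mathcal V=\mathbb R^r$. Since $S$ is nonsingular, every $x_r(k)$ is then a cyclic vector of $S$.

Under $u(k+1)=K\zeta(k)$, the network is autonomous, of order $r+\sum_i(n_i+m_i)\le T$. The state matrix of its $(x,u)$ part is
$$\hat A_K=\begin{bmatrix}A&B\\K\mathbf HC&K\mathbf HD\end{bmatrix}.$$
By Lemma 3 with $M=\lambda I$, a given $\lambda\neq0$ is almost surely not an eigenvalue of $\hat A_K$. Thus, almost surely, no two of $S$, $\hat A_{K'}$ and $\hat A_{K''}$ share a nonzero eigenvalue.

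For $K\in\{K',K''\}$, the signal $\zeta_i$ is therefore the sum of a free response of $\hat A_K$ and a forced response $Z_i(K)x_r$. The latter is obtained by setting $M=I$ in
$$XS=AX+BU+E,\qquad MUS=KZ,\qquad Z=\mathbf H(CX+DU-\mathbf 1_N\otimes R). \tag{11}$$
Here $E$, $X$, $U$ and $Z$ are stacked matrices. Let $\phi_i^K$ be the minimal polynomial of $Z_i(K)x_r$. It divides $\mu_S$, and $Z_i(K)\phi_i^K(S)=0$ by cyclicity. The separation of the spectra gives $\phi_i=\gcd(\phi_i^{K'},\phi_i^{K''})$.

By Bézout's identity, it remains to show that $\Gamma_i\phi_i^K(S)=0$ for almost all $K$. Since $\mu_S$ has finitely many monic divisors, this follows from the claim below.

*Claim: if $\phi$ is a polynomial with $\Gamma_i\phi(S)\ne0$, then $Z_i(K)\phi(S)\ne0$ for almost all $K$.*

Choose $\lambda$ such that $\Gamma_i\phi(S)\neq0$ on $\mathcal E_\lambda$. Consider (11) on $\mathcal E_\lambda$, now with a general block diagonal $M$. Triangularizing $S$ shows that this square linear system for $(X,U)$ is nonsingular whenever (7) is nonsingular with $\lambda M$ in place of $M$.

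Let $M_j^0$ be the orthogonal projector onto $\mathcal Z_j(\lambda)$. The matrices $\lambda M_j^0$ satisfy the hypothesis of Lemma 3, so (11) is nonsingular at $(M^0,K^0)$ for some $K^0$. Its solution there is $X_j=\Pi_j$, $U_j=\Gamma_j$. Indeed, this choice gives $Z=0$, and $M_j^0\Gamma_j=0$ on $\mathcal E_\lambda$ by Lemma 1.

By continuity, for $M=M^0+\delta I$ with small $\delta>0$, the system remains nonsingular and $U_i\phi(S)\ne0$. This $M$ is invertible, so the same $(X,U)$ solves (11) for the pair $(I,K)$ with $K=M^{-1}K^0$. Then
$$K_iZ_i(K)\phi(S)=U_i\phi(S)S\ne0 .$$
Hence the rational function $K\mapsto Z_i(K)\phi(S)|_{\mathcal E_\lambda}$ is not identically zero on complex block diagonal gains. It is therefore nonzero for almost all real ones. ∎

Suppose from here on that $\phi_i$ has the properties in Lemma 4 and that $x_r\in\mathcal V$. Put $\tilde x_i=x_i-\Pi_ix_r$ and $\tilde u_i=u_i-\Gamma_ix_r$. By (5) and (8),
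$$\sigma\tilde x_i=A_i\tilde x_i+B_i\tilde u_i,\qquad \psi_i(\sigma)\tilde u_i=v_i,\qquad e_i=C_i\tilde x_i+D_i\tilde u_i .$$
The leader no longer appears. The state of this system consists of $\tilde x_i(k)$ and $\tilde u_i(k),\dots,\tilde u_i(k+\deg\psi_i-1)$. The system is controllable, because all later values of $\tilde u_i$ can be assigned freely and $(A_i,B_i)$ is controllable. Factoring out the unobservable subspace gives a controllable and observable *error system*
$$\sigma\eta_i=\bar A_i\eta_i+\bar B_iv_i,\qquad e_i=\bar C_i\eta_i, \tag{12}$$
with $\dim\eta\le\nu$. Write $\bar A_K=\bar A+\bar BK\mathbf H\bar C$.

**Lemma 5.** Almost surely, Steps 2 and 3 have the following outcome.

1. $\bar A$ and $\bar A_K$ have no common eigenvalue.
2. $\alpha_i(\bar A_i)=0$.
3. $\beta_i$ annihilates $\zeta_i$ along every trajectory of $\sigma\eta=\bar A_K\eta$.
4. $\alpha_i$ and $\beta_i$ are coprime and have degree at most $T$.

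*Proof.* For 1), apply Lemma 3 to the systems (12), with $M=I$, at each eigenvalue of $\bar A$.

After $T$ random inputs, $\eta$ has a density, conditionally on $K$ and on the earlier steps. Lemma 2 then gives 3), and also $H_{ii}\bar C_i\alpha_i(\bar A_i)=0$. Since $H_{ii}\ne0$ and $(\bar C_i,\bar A_i)$ is observable, 2) follows.

Finally, $\alpha_i$ divides $\chi_{\bar A}$ and $\beta_i$ divides $\chi_{\bar A_K}$, which gives 4). ∎

The matrix $\bar A_K$ need not be stable. The next lemma uses only that its eigenvalues have moved.

**Lemma 6.** If 1)–4) hold, then (9) and (10) give $\eta(2T)=0$ for every $\eta(0)$.

*Proof.* Consider first the trajectory obtained if all followers were to apply (9) forever. By 3), $\beta_i(\sigma)v_i=0$, so $\theta=\beta_i(\sigma)\eta_i$ satisfies $\sigma\theta=\bar A_i\theta$. The polynomial $\chi_{\bar A_K}$ also annihilates $\theta$, whence $\chi_{\bar A_K}(\bar A_i)\theta(0)=0$. By 1), $\theta(0)=0$, that is,
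$$\sum_k\beta_{ik}\eta_i(k)=0. \tag{13}$$
This involves only times $k\le T$, so it also holds along the actual trajectory.

For a vector polynomial $q=\sum_lq_lz^l$, write $[q]=\sum_l\bar A_i^l\bar B_iq_l$. Then $[\pi q]=\pi(\bar A_i)[q]$ for every scalar polynomial $\pi$, and
$$\eta_i(k)=\bar A_i^k\eta_i(0)+[V_{ik}].$$
Substituting this in (13) gives $\beta_i(\bar A_i)\eta_i(0)=-[c_i]$. By 2), $\gamma_i(\bar A_i)\beta_i(\bar A_i)=I$, so
$$\eta_i(0)=-[\gamma_ic_i].$$
Consequently,
$$\eta_i(2T)=\big[-z^{2T}\gamma_ic_i+z^TV_{iT}+W_i\big].$$
By (10), the polynomial in brackets is a multiple of $\alpha_i$. Hence $\eta_i(2T)=0$ by 2). ∎

These lemmas give the first main result.

**Theorem 7.** Let Assumptions 1–3 hold, let (5) be solvable for all $i$, and let $T\ge\nu$. Almost surely, the experiment produces a protocol (8)–(10) with the following properties. For all initial states of the followers and filters, and all $x_r(0)\in\mathcal V$, the network is synchronized by time $2T$. Moreover, $\mu_S$ annihilates $u_i$ and $x_i$ from time $2T+1$ on.

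*Proof.* Lemmas 4–6 give $\eta(2T)=0$. From then on $\zeta$, $v$ and $e$ are zero. Since $\phi_i$ divides $\mu_S$, (8) gives $(\mu_S(\sigma)u_i)(k)=0$ for $k>2T$. On these times $\mu_S(\sigma)x_i$ is a free motion of $A_i$ with zero output, so it vanishes by observability. ∎

**Remark 1.** If the leader keeps running after the experiment, its state remains in $\mathcal V$. If $S$ has simple eigenvalues, then $\mathcal V=\mathbb R^r$ for almost every initial state. The guarantee holds almost surely for each fixed network. This differs from informativity in [2], which concerns all systems consistent with a given data set.

### B. A universal protocol

We now remove the bound $T$. Doubling a guess is not enough, because the followers must also stop experimenting, and none of them can see whether the whole network is synchronized.

Divide time into consecutive epochs of length $15T$, for $T=1,2,4,\dots$. A follower is said to *hold* when it runs its most recent filter (8) with $v_i=0$. Initially this filter is $\psi_i=z$, at rest. In each epoch, follower $i$ acts as follows.

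- It starts by holding. If it measures $\zeta_i\ne0$ during the first $3T$ steps, it becomes *active* and applies random inputs $u_i$ for the rest of these $3T$ steps.
- If it is active, it then performs Steps 1–3, followed by one period of (9) and (10). Otherwise it holds for the whole epoch.

When $T<\nu$ the computations may fail, so we fix defaults. If (6) has no solution of degree at most $T$, take $\pi=1$. If it has several of least degree, take the one with the smallest Euclidean coefficient norm. If $\gamma_i$ does not exist, take $W_i=0$. This defines a universal local protocol.

Its *bounded variant* has one more rule: replace $\phi_i$ by $1$ if it has a multiple root or a root off the unit circle.

**Theorem 8.** Let Assumptions 1–3 hold and let (5) be solvable for all $i$. For every initial state, the universal protocol almost surely synchronizes the network by time $60\nu$. If $S$ is diagonalizable with eigenvalues on the unit circle, the bounded variant does the same and keeps all $x_i$ and $u_i$ bounded.

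*Proof.* Consider the first epoch with $T\ge\nu$, so that $T<2\nu$. Condition on the past and count time from the start of this epoch. Let $\mathcal I$ consist of the followers that measure a nonzero value before time $2T$, together with all followers reachable from them. Let $\mathcal J$ be the complement.

*The followers in $\mathcal J$ are synchronized forever.* No edge leads from $\mathcal I$ to $\mathcal J$, so
$$\zeta_{\mathcal J}=(H_{\mathcal J\mathcal J}\otimes I_p)e_{\mathcal J}.$$
Hence $e_{\mathcal J}(k)=0$ for $0\le k<2T$. While $j\in\mathcal J$ holds, $e_j$ is annihilated by $\psi_j\chi_{A_j}\chi_S$. The filter stems from an earlier epoch, so this polynomial has degree at most $T/2+1+n_j+r\le2T$. Thus $e_j$ stays zero as long as $j$ holds. By induction on time, $\zeta_{\mathcal J}$ stays zero and all followers in $\mathcal J$ hold forever.

*All followers in $\mathcal I$ become active.* Suppose that $j$ has measured a nonzero value by time $t$, where $t+1+n_j<3T$. Then $u_j(t+1)$ is random. By Assumption 3, follower $j$ has a first nonzero Markov parameter $\Theta$, of index $l\le n_j$, where $D_j$ has index zero.

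No output depends on $u_j(t+1)$ before time $t+1+l$. Hence no other input depends on it up to and including that time. If $a_{ij}>0$, then $\zeta_i(t+1+l)$ is the sum of $-a_{ij}\Theta u_j(t+1)$ and a term independent of $u_j(t+1)$. It is almost surely nonzero.

Activity therefore crosses each edge out of $j$ within $n_j+1$ steps. Since $\sum_j(n_j+1)\le T$, every follower in $\mathcal I$ becomes active before time $3T$.

*The followers in $\mathcal I$ synchronize.* Since $y_j=y_r$ for $j\in\mathcal J$, they form a network (1)–(3) with leader weights $g_i+\sum_{j\in\mathcal J}a_{ij}$. This network satisfies Assumptions 1–3. By Lemmas 4–6, its error state is almost surely zero at the end of the epoch. It stays zero while the followers hold, so no follower becomes active again.

The epoch ends at time $15(2T-1)<60\nu$, which proves the first statement.

Under the hypothesis of the second statement, the extra rule has no effect in the epoch just considered, because $\phi_i$ divides $\mu_S$ there. In the bounded variant every holding input is bounded. Since $y_i$ and $x_r$ are bounded too, so is $x_i$ by observability. ∎

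**Corollary 9.** Let Assumptions 2 and 3 hold, and let $S$ be diagonalizable with eigenvalues on the unit circle. The following are equivalent.

1. For every initial state there exist bounded input sequences such that $e(k)\to0$.
2. The equations (5) are solvable for all $i$.
3. For every initial state, the bounded variant almost surely synchronizes the network by time $60\nu$, with bounded states and inputs.

*Proof.* Theorem 8 gives 2) ⇒ 3), and 3) ⇒ 1) is clear.

Assume 1) and let $Ss=\lambda s$. Combining the real and imaginary parts of $s$, we obtain a complex trajectory with $x_r(k)=\lambda^ks$, bounded $u_i$ and $e_i\to0$. By observability, $x_i$ is bounded. The averages
$$\frac1t\sum_{k<t}\lambda^{-k}\operatorname{col}(x_i(k),u_i(k))$$
therefore have a limit point $\operatorname{col}(x,u)$. It satisfies $\lambda x=A_ix+B_iu+E_is$ and $C_ix+D_iu=Rs$. Doing this for a basis of eigenvectors and taking real parts solves (5). ∎

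**Remark 2.** Follower $i$ and the followers from which it is reachable form a network of their own. Hence follower $i$ is synchronized by time $60\nu_i$, where $\nu_i$ is the sum (4) over these followers only.

### C. Lower bounds

Time of order $\nu$ can be needed for two separate reasons: information has to travel, and the weights are unknown. The second proof uses a Gaussian conditioning argument familiar from lower bounds for matrix-vector queries; see, e.g., [17].

**Theorem 10.** Let $S=R=1$, $E_i=0$ and $m_i=p=1$.

1. Let the graph be a directed path starting at the leader, and let $y_i(k+n_i)=u_i(k)$. No local protocol, even one designed for this network, almost surely synchronizes it from every initial state by a time less than $2\nu/3$.
2. Let $y_i(k+1)=y_i(k)+u_i(k)$ with $n_i=1$, so that $\nu=3N$. Fix any measurable, possibly randomized, central controller that computes $u(k)$ from $\zeta(0),\dots,\zeta(k)$. For almost all positive weights $a_{ij}$ $(i\ne j)$ and $g_i$, and almost all $e(0)$, almost surely $e(k)\ne0$ for all $k<\nu/3$.

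*Proof.* 1) Start the followers at rest, and compare $y_r=0$ with $y_r=1$ under the same random numbers. By induction along the path, $y_i(k)$ is the same in both cases for $k<\sum_{j\le i}(n_j+1)$. Finally,
$$\sum_j(n_j+1)\ge\tfrac23\sum_j(n_j+2)=\tfrac23\nu .$$

2) Fix the random numbers of the controller. Put $b=He(0)$ and $s_k=\sum_{l<k}u(l)$. Then $\zeta(k)=b+Hs_k$, and $s_k$ is a function of $b,Hs_1,\dots,Hs_{k-1}$. This recursion is defined for all $H$ and $b$, so we may first let them be standard Gaussian. We show by induction that, almost surely,
$$b\notin\operatorname{span}(Hs_1,\dots,Hs_k),\qquad k<N .$$

The case $k=0$ is clear. If $s_k\in\operatorname{span}(s_1,\dots,s_{k-1})$, the span does not change. Otherwise, note that given the past, $H$ is still standard Gaussian on the orthogonal complement of $s_1,\dots,s_{k-1}$. So $Hs_k$ has a conditional density and avoids the proper subspace $\operatorname{span}(b,Hs_1,\dots,Hs_{k-1})$. This completes the induction.

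Thus $\zeta(k)\ne0$ for $k<N$ and Lebesgue almost all $(H,b)$. The matrices $H$ with positive weights form an open set of nonsingular matrices, on which $(H,e(0))\mapsto(H,b)$ is a diffeomorphism. Fubini's theorem gives the statement. ∎

### D. Noisy data

We finally allow unknown additive disturbances in the state equation of (2) and in the measurement (3), of norm at most $\varepsilon$ at each time. We assume that $\mu_S$ is known, as it is in [2].

The followers skip Step 1 and take $\phi_i=\mu_S$. In Steps 2 and 3 they multiply the random inputs by a common factor $\rho$. They solve (6) by least squares, using the least degree whose residual has norm at most $\sqrt\rho$.

**Proposition 11.** Let the hypotheses of Theorem 7 hold, and fix $\varepsilon$ and the initial state of the experiment. Almost surely there is a $\rho_0$ such that the following holds for all $\rho\ge\rho_0$ and all admissible disturbances in the experiment. The resulting protocol, applied to (1)–(3), gives $e(k)\to0$ exponentially from every initial state. If bounded disturbances also act during operation, then $\limsup_k\|e(k)\|$ is at most a constant times their bound.

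*Proof.* By linearity, the records divided by $\rho$ differ by $O(1/\rho)$ from those of the noise-free experiment with $\rho=1$ and zero initial error state. This estimate is uniform in the disturbances. Lemma 5 applies to that limiting experiment.

Let $d$ be the degree of the minimal polynomial of one of the limiting records. Its shifts of orders $0,\dots,d-1$, restricted to $T$ samples, are linearly independent by Lemma 2. For large $\rho$, the residual is therefore at least a positive constant times $\rho$ in degrees below $d$, and it is $O(1)$ in degree $d$. So degree $d$ is selected, and the computed coefficients converge to those of the limiting polynomial.

For fixed degrees, coprimeness is an open condition and (10) depends continuously on the coefficients. By Lemma 6, the linear map $\eta(0)\mapsto\eta(2T)$ thus tends to zero as $\rho\to\infty$. Once its norm is below one, the periodic closed loop of (12) is exponentially stable. Disturbances enter this loop additively, and both claims follow. ∎

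## VI. Illustrative example

Take a constant leader $y_r=1$ and the two followers
$$y_1(k+1)=2y_1(k)+u_1(k),\qquad y_2(k+1)=y_2(k)+u_2(k).$$
Let $g_1=a_{12}=a_{21}=1$ and $g_2=0$. Then $\nu=6$, and we take $T=6$.

In Step 1, the forced responses under the gain $K'$ are $\zeta_1=-1/(1+K_1')$ and $\zeta_2=0$. Hence $\phi_1=z-1$ and $\phi_2=1$. Follower 2 does not see the mode of the leader. It also does not need it, since $\Gamma_1=-1$ and $\Gamma_2=0$.

For $K_1=K_2=1$, Steps 2 and 3 give both followers
$$\alpha_i=z(z-1)(z-2),\qquad \beta_i=z^5-4z^4+4z^3-z^2+1,\qquad \gamma_i=1-\tfrac23z(z-1).$$

Start the protocol with the followers and filters at rest. The first half-period gives
$$v_1=(-1,-1,-1,-3,-9,-24),\qquad v_2=(0,0,0,1,4,12).$$
Formula (10) then yields
$$W_1=3482z^2-3444z,\qquad W_2=\tfrac13(-6352z^2+6304z).$$
The errors are as follows.

| $k$ | 0–2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
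|---|---|---|---|---|---|---|---|---|---|---|---|
| $e_1$ | −1 | −2 | −5 | −12 | −29 | −72 | −182 | −402 | −842 | −1722 | 0 |
| $e_2$ | −1 | −1 | −1 | 0 | 4 | 16 | 16 | 16 | 16 | −6304/3 | 0 |

Synchronization is exact at time $2T=12$, after a large transient.

## VII. Conclusions and future work

Under Assumptions 1–3, with exact measurements and a common clock, solvability of the regulator equations suffices for followers to synchronize from relative outputs alone. They need no models, no messages and no bound on the size of the network. The time required is linear in $\nu$, which is optimal in the worst case.

The results bound time and not amplitude. Transients can be very large, and the threshold $\rho_0$ in Proposition 11 is not quantified. It remains open how to trade time against transient size, and how to treat noisy data when the leader is unknown. Our lower bounds have $r=m_i=1$, so it is also open whether the products $rm_i$ in (4) can be avoided.
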